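\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Lower Tail Inequalities for Heavy-Tailed Random Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be a simple random tensor whose factors have independent, centered, unit-variance coordinates with bounded fourth moments. We ask how far $Z=\|AX\|^2$ can fall below its mean. If the coordinates are Gaussian mixtures, for example if they have a sub-Weibull density proportional to $e^{-c|s|^\alpha}$ with $0<\alpha\le2$, we prove that $\PP(Z\le \E Z-t)\le\exp(-t^2/(2\Var Z))$ for every operator $A$, every dimension and every degree. For general coordinates that are bounded away from being two-valued, we determine the lower deviations of $Z$ from the singular values of the flattenings of $A$, up to constants that are exponential in the degree. The main tool is a correlation inequality, which replaces the conditional Laplace exponents of a martingale by their means.
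\end{abstract}

\maketitle

\section{Introduction}

Most concentration inequalities treat deviations above and below the mean in the same way. For a linear function of a Gaussian vector nothing is lost by this. For a sum of squares the two directions are different: one large variable can push the sum far up, whereas pushing it far down requires many variables to cooperate.

We examine this asymmetry for Euclidean functions $f(X)=\|AX\|_{\mathcal H}$ of a \textbf{simple random tensor}
\[
X=x_1\otimes\cdots\otimes x_d ,
\]
where the vectors $x_k\in\R^n$ have independent, centered, unit-variance coordinates. Put $u=t/(\sqrt{dn^{d-1}}\,\|A\|_{op})$. For sub-gaussian coordinates and $t\le2\|A\|_{HS}$, Vershynin \cite{Ver} showed that $|f(X)-\|A\|_{HS}|\ge t$ has probability at most $2e^{-cu^2}$. For sub-Weibull coordinates of order $\alpha\in[1,2]$, Zhao \cite[Theorem 6.1]{Zhao} states the bound
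\begin{equation}\label{eq:zhao}
2\exp\big(-c\min(u^2,u^\alpha)\big)+\PP(\mathcal E^c),
\end{equation}
where $\mathcal E$ is a good event on which products of the norms $\|x_k\|_2$ are controlled.

\subsection{Lower tails}
The picture drawn in \cite{Zhao} has two regimes. The variance governs small deviations, and large entries take over beyond a transition point. Does this transition occur at all \emph{below} the mean? If it does not, what determines the lower tail of a given Euclidean function?

Nonnegativity alone does not answer this. When $d\ge2$, the variable $Z=f(X)^2$ is neither a sum of independent terms nor a convex function of $(x_1,\dots,x_d)$. A large entry in one factor also increases the conditional variance contributed by the other factors, and so it might help to produce a downward deviation. The good event in \eqref{eq:zhao} guards against this amplification.

\subsection{New results}
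Suppose first that the coordinates are Gaussian mixtures with finite fourth moments. This covers the densities proportional to $e^{-c|s|^\alpha}$ for all $0<\alpha\le2$. Theorem~\ref{thm:var} shows that the variance then controls the entire lower tail:
\begin{equation}\label{eq:introvar}
\PP(Z\le\E Z-t)\le\exp\Big(-\frac{t^2}{2\Var Z}\Big),\qquad t\ge0 .
\end{equation}
The bound involves the true variance, and it holds for every $A\ne0$, $n$ and $d$. The constant $2$ is optimal. Some hypothesis on the law is needed: for random signs and $d=2$, the inequality fails with any constant.

Our second result applies to general laws with fourth moments at most $K$, where $K\ge3$. For a nonempty set $S\subseteq[d]$, flatten $A$ into a matrix whose columns are indexed by the modes in $S$. Let $b_{S,1}\ge b_{S,2}\ge\cdots$ be its squared singular values, followed by zeros. For an integer $p\ge1$ put
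\begin{equation}\label{eq:D}
\mathcal D(p)=\max_{S\ne\emptyset}\Big\{\sum_{i\le p}b_{S,i}+\sqrt p\,\Big(\sum_{i>p}b_{S,i}^2\Big)^{1/2}\Big\}.
\end{equation}
With $\Gamma=(160K)^d$, Theorem~\ref{thm:tail} gives
\begin{equation}\label{eq:introtail}
\PP\big(Z\le\E Z-2\Gamma\,\mathcal D(p)\big)\le e^{-p},
\qquad
\PP\big(Z\le\E Z-c\,\mathcal D(p)\big)\ge e^{-C\Gamma p}.
\end{equation}
The second inequality requires that the coordinates be bounded away from two-valued variables. The constants $c,C$ depend on this bound and on $K$. Thus, in each fixed degree, lower deviations have the same order for all such laws, light-tailed or heavy-tailed. This order is computed by $2^d-1$ singular value decompositions.

In the notation of \eqref{eq:zhao}, we obtain the lower tail bound $2e^{-cu^2}$ under four moments and Cram\'er's condition, with $c$ independent of $n$ and $d$. Without Cram\'er's condition we obtain $2e^{-cu^2/d}$. See Corollary~\ref{cor:lip}.

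\subsection{Related results}
For $d=1$ and Gaussian coordinates, \eqref{eq:introvar} is the lower tail inequality of Laurent and Massart \cite{LM}. Paouris and Valettas \cite{PV} proved a variance-sensitive lower tail bound for all convex functions of a Gaussian vector. That lower tails tolerate weak moment assumptions is known for sample covariance matrices \cite{Oli}; see also \cite[Lemma B.2]{LPZ} for a single positive quadratic form. Our contribution concerns $d\ge2$. The one-factor statements in Section~3 are tools, and we claim no priority for them.

For tensors, the closest result to \eqref{eq:introtail} is that of Bamberger, Krahmer and Ward \cite{BKW}, which builds on Lata{\l}a's work \cite{Lat}. They bound the moments of $|Z-\E Z|$ for sub-gaussian coordinates by partition norms of the partial traces of $A^*A$. After a symmetrization, their bounds are sharp in the Gaussian case up to constants depending on $d$. Concentration and moment bounds for other classes of laws appear in \cite{GSS,Sam,DW,Mel}. A bound on an absolute deviation must accommodate the upper tail. In the convolution example of Section~6, a deviation by a constant factor has probability at least $e^{-Cdn^{1/d}}$ upwards and at most $e^{-c_dn}$ downwards.

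Hu and Paouris \cite{HP} bound $\PP(f(X)\le\varepsilon\|A\|_{HS})$ for small $\varepsilon$, when $A$ is a projection and the coordinates have bounded densities. That regime is complementary to ours, since our bounds do not tend to zero with $\varepsilon$.

Two classical results served as models. Janson's inequality \cite{Jan} derives a sub-gaussian lower tail for sums of products of indicators from a correlation inequality. The expression in braces in \eqref{eq:D} is the one that describes Rademacher sums in the work of Montgomery-Smith \cite{MS}.

\subsection{Our approach}
As in \cite{Ver,Zhao}, we reveal the factors one at a time. The martingale increments are centered quadratic forms with random matrices $Q_k$. Those papers control $Q_k$ on a good event. We use instead that the conditional Laplace exponent of an increment is a \emph{convex} function of each earlier factor. For Gaussian mixtures, such functions are negatively correlated with $e^{-\lambda Z}$. Each conditional exponent can therefore be replaced by its mean, with no loss in the constant (Theorem~\ref{thm:sub}).

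Other laws are reduced to Gaussian mixtures by comparing characteristic functions. Lattice laws need an additional smoothing step, whose first-order cost cancels exactly against the resulting change in the mean. No theorem of \cite{Ver} or \cite{Zhao} is used.

\subsection{Organization}
Section~2 fixes the setting, and Section~3 treats a single factor. Section~4 relates the matrices $Q_k$ to the flattenings of $A$. Section~5 contains the martingale inequality and the comparison of laws. The main theorems are proved in Section~6.

\section{The Probabilistic Setting}

This section introduces the hypotheses on the coordinates and the two functionals that we shall compare. We write $P\preceq Q$ when $Q-P$ is positive semidefinite.

\begin{definition}[Standing assumptions]\label{def:tensor}
Fix $K\ge3$. Throughout, $X=x_1\otimes\cdots\otimes x_d$, where the $nd$ coordinates $x_{k,i}$ are independent and satisfy
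\[
\E x_{k,i}=0,\qquad \E x_{k,i}^2=1,\qquad \E x_{k,i}^4\le K .
\]
They need not be identically distributed. We put $\Gamma=(160K)^d$.
\end{definition}

\begin{remark}
The sub-Weibull tensors of \cite{Zhao} satisfy these assumptions. If $x$ is one of the factors, $\kappa_i=\E x_i^4$, and $Q$ is symmetric, then
\begin{equation}\label{eq:varQ}
\Var(x^TQx)=2\sum_{i\ne j}Q_{ij}^2+\sum_i(\kappa_i-1)Q_{ii}^2\le(K-1)\|Q\|_{HS}^2 .
\end{equation}
The upper bound extends to nonsymmetric $Q$ by symmetrization.
\end{remark}

\begin{definition}[Conditions on the coordinates]
Each of the following, when assumed, is required of every coordinate $\xi=x_{k,i}$. Here $\gamma,\eta>0$.
\begin{itemize}
\item[(G)] \emph{Gaussian mixture:} $\xi$ has the law of $\sqrt V g$, where $g$ is standard normal and $V\ge0$ is independent of $g$.
\item[(C$_\gamma$)] \emph{Cram\'er's condition:} $|\E e^{is\xi}|\le1-\gamma$ whenever $|s|\ge K^{-1/2}$.
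\item[(N$_\eta$)] \emph{Not two-valued:} $\E|\xi^2-a-b\xi|\ge\eta$ for all $a,b\in\R$.
\end{itemize}
\end{definition}

\begin{remark}
Condition (G) holds for densities proportional to $e^{-c|s|^\alpha}$ with $0<\alpha\le2$ (see \cite{ENT}) and for Student laws. It implies $\E V=1$ and $\E\xi^4\ge3$. A fixed law satisfies (C$_\gamma$) for some $\gamma$ if it has a nonzero absolutely continuous part. It satisfies (N$_\eta$) for some $\eta$ exactly when it is not supported on two points. Necessarily $\eta\le1$.
\end{remark}

\begin{definition}[Marginals and the Laplace exponent]
Let $A\ne0$ be a linear map from $(\R^n)^{\otimes d}$ to a real Hilbert space $\mathcal H$. Put
\[
B=A^*A,\qquad Z=f(X)^2=\langle X,BX\rangle,\qquad m=\E Z=\tr B .
\]
For $S\subseteq[d]$, let $B_S$ be the partial trace of $B$ over the modes outside $S$, and let $X_S=\bigotimes_{k\in S}x_k$. Thus $\E[Z\mid x_k,\,k\in S]=\langle X_S,B_SX_S\rangle$. Finally, for any $B\succeq0$ define
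\[
\Psi_X(B)=\log\E\exp\big(\tr B-\langle X,BX\rangle\big).
\]
For a single factor $x$ we write $\Psi_x(Q)$.
\end{definition}

\begin{remark}
The eigenvalues of $B_S$ are the numbers $b_{S,i}$ in \eqref{eq:D}. The function $\Psi_X$ is convex, and $0\le\Psi_X(B)\le\tr B$. If $\Psi_X(\lambda B)\le\lambda^2v/2$ for all $\lambda\ge0$, then Markov's inequality gives, for $t\ge0$,
\begin{equation}\label{eq:chernoff}
\PP(Z\le m-t)\le e^{-t^2/(2v)},\qquad \PP\big(f(X)\le\sqrt m-t\big)\le e^{-t^2m/(2v)} .
\end{equation}
The second bound follows from the first because $f(X)\le\sqrt m-t$ implies $Z\le m-t\sqrt m$.
\end{remark}

\begin{definition}[The truncated Hilbert--Schmidt functional]
Let $h(q)=q^2$ for $0\le q\le1$ and $h(q)=2q-1$ for $q\ge1$. For a matrix $Q\succeq0$ of any size, put
\[
\Phi(Q)=\tr h(Q)=\|Q\wedge1\|_{HS}^2+2\tr(Q-Q\wedge1),
\]
where $Q\wedge1$ is obtained by capping the eigenvalues of $Q$ at $1$.
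\end{definition}

\begin{lemma}\label{lem:phi}
The functional $\Phi$ is convex and increasing for $\preceq$. For $P,Q\succeq0$ and $\beta\ge1$:
\begin{enumerate}
\item $\sum_ih(Q_{ii})\le\Phi(Q)\le\|Q\|_{HS}^2$ and $\Phi(\beta Q)\le\beta^2\Phi(Q)$;
\item $\Phi(Q+P)\le\Phi(Q)+2\tr P$;
\item $\Phi(P)\le\Phi(Q)+2\tr\big((Q\wedge1)(P-Q)\big)+\|P-Q\|_{HS}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $h(q)=\max_{0\le\delta\le1}(2\delta q-\delta^2)$. Working in an eigenbasis of $Q$ gives
\begin{equation}\label{eq:dual}
\Phi(Q)=\max_{0\preceq D\preceq I}\big(2\tr(DQ)-\|D\|_{HS}^2\big),
\end{equation}
with the maximum attained at $D_0=Q\wedge1$. This proves convexity, monotonicity and (2). Taking $D$ diagonal gives the first inequality in (1). The rest of (1) holds because $h(q)/q^2$ is nonincreasing and at most $1$.

The objective in \eqref{eq:dual} equals $\|Q\|_{HS}^2-\|Q-D\|_{HS}^2$. So $D_0$ is the projection of $Q$ onto the convex set $\{0\preceq D\preceq I\}$, and the objective is at most $\Phi(Q)-\|D-D_0\|_{HS}^2$. With $E=P-Q$ we obtain
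\[
2\tr(DP)-\|D\|_{HS}^2\le\Phi(Q)+2\tr(D_0E)+2\tr\big((D-D_0)E\big)-\|D-D_0\|_{HS}^2 .
\]
The last two terms sum to at most $\|E\|_{HS}^2$. Maximizing over $D$ proves (3).
\end{proof}

\section{Lower Tails of Quadratic Forms}

In this section $x=(x_1,\dots,x_n)$ is a single factor. We use Harris's inequality \cite{Har}: two coordinatewise nondecreasing functions of independent real random variables are nonnegatively correlated.

\begin{lemma}\label{lem:corr}
Assume \textup{(G)}. If $P\succeq0$ and $u:\R^n\to[0,\infty)$ is convex, then
\begin{equation}\label{eq:corr}
\E\big[e^{-x^TPx}u(x)\big]\le\E e^{-x^TPx}\;\E u(x).
\end{equation}
\end{lemma}

\begin{proof}
Write $x=V^{1/2}g$, where $V$ is diagonal with independent entries $V_i$, and $g$ is an independent standard Gaussian vector. Put
\[
w(V)=\E_ge^{-x^TPx}=\det(I+2P^{1/2}VP^{1/2})^{-1/2},\qquad U(V)=\E_gu(V^{1/2}g).
\]
By Jensen's inequality, the mean of a convex function of a centered Gaussian vector increases with the covariance. Hence $U$ is nondecreasing in each $V_i$, while $w$ is nonincreasing.

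Given $V$, weighting by $e^{-x^TPx}/w(V)$ turns $g$ into a centered Gaussian vector with covariance $(I+2V^{1/2}PV^{1/2})^{-1}\preceq I$. The left side of \eqref{eq:corr} is therefore at most $\E[w(V)U(V)]$. By Harris's inequality this is at most $\E w(V)\,\E U(V)$.
\end{proof}

\begin{remark}
For Gaussian $x$ this is an elementary case of Harg\'e's inequality \cite{Hg}. Passing to mixtures through monotonicity in $V$ follows Eskenazis, Nayar and Tkocz \cite{ENT}.
\end{remark}

\begin{proposition}\label{prop:up}
Assume \textup{(G)}. For every $Q\succeq0$,
\[
\Psi_x(Q)\le\tfrac12\Var(x^TQx)\qquad\text{and}\qquad\Psi_x(Q)\le\tfrac{K-1}2\,\Phi(Q).
\]
\end{proposition}

\begin{proof}
We start with one coordinate, using Bennett's two-point comparison \cite{Ben}. Fix $q\ge0$ and let $\kappa=\E x_i^4\ge3$. The third derivative of $y\mapsto e^{-qy}$ is nonpositive. So on $[0,\infty)$ this function lies below the quadratic polynomial that meets it at $0$ and is tangent to it at $\kappa$. The variable equal to $\kappa$ with probability $1/\kappa$, and to $0$ otherwise, has the same first two moments as $x_i^2$. Thus
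\[
\E e^{-qx_i^2}\le1-\kappa^{-1}+\kappa^{-1}e^{-q\kappa}.
\]
The logarithm of the right side has value $0$ and derivative $-1$ at $q=0$. Its second derivative is $\kappa^2\rho(1-\rho)$ for some $\rho\le1/\kappa\le1/2$, hence at most $\kappa-1$. Therefore
\begin{equation}\label{eq:scalar}
\log\E e^{-qx_i^2}\le-q+\tfrac12(\kappa-1)q^2 .
\end{equation}

Now write $x=V^{1/2}g$, and put $M=V^{1/2}QV^{1/2}$ and $w(V)=\det(I+2M)^{-1/2}$. The function $r(q)=\frac12\log(1+2q)+q^2$ is convex on $[0,\infty)$. Each $M_{ii}$ is an average of eigenvalues of $M$, with doubly stochastic weights, so $\tr r(M)\ge\sum_ir(M_{ii})$. Equivalently,
\[
w(V)\exp\Big(-\sum_{i\ne j}Q_{ij}^2V_iV_j\Big)\le\prod_i(1+2Q_{ii}V_i)^{-1/2}.
\]
Both factors on the left are nonincreasing in each $V_i$. Take expectations and apply Harris's and Jensen's inequalities:
\[
\E e^{-x^TQx}\,\exp\Big(-\sum_{i\ne j}Q_{ij}^2\Big)\le\prod_i\E e^{-Q_{ii}x_i^2}.
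\]
Together with \eqref{eq:scalar} and \eqref{eq:varQ}, this proves the first claim.

For the second, let $D=Q\wedge1$. Since $x^TQx\ge x^TDx$,
\[
\Psi_x(Q)\le\Psi_x(D)+\tr(Q-D)\le\tfrac{K-1}2\|D\|_{HS}^2+\tr(Q-D)\le\tfrac{K-1}2\Phi(Q).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:low}
Assume \textup{(N$_\eta$)}. There is $c_0\in(0,1]$, depending only on $K$ and $\eta$, such that $\Psi_x(Q)\ge c_0\Phi(Q)$ for every $Q\succeq0$.
\end{proposition}

\begin{proof}
For any change of measure $\nu$ with relative entropy $\mathrm{KL}(\nu)$, Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\Psi_x(Q)\ge\tr Q-\E_\nu x^TQx-\mathrm{KL}(\nu).
\end{equation}
We use two such changes. Put $\Phi_0=\sum_ih(Q_{ii})$.

First we reduce the variances. By (N$_\eta$) and the Hahn--Banach theorem in $L^1$, there are functions $u_i=u_i(x_i)$ with
\[
|u_i|\le1,\qquad \E u_i=\E u_ix_i=0,\qquad \E u_ix_i^2\ge\eta .
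\]
Let $\nu$ have density $\prod_i(1-\varepsilon_iu_i)$, where $\varepsilon_i=\frac\eta2\min(Q_{ii},1)$. Under $\nu$ the coordinates remain independent and centered, with variances at most $1-\eta\varepsilon_i$. Bounding each relative entropy by the $\chi^2$-divergence gives $\mathrm{KL}(\nu)\le\sum_i\varepsilon_i^2$. Hence
\begin{equation}\label{eq:diag}
\Psi_x(Q)\ge\sum_i(\eta\varepsilon_iQ_{ii}-\varepsilon_i^2)=\frac{\eta^2}4\Phi_0 .
\end{equation}

Next we introduce correlations. Represent $x_i=T_i(g_i)$, with $T_i$ nondecreasing and the $g_i$ independent standard normal. Put $a_i=\E g_iT_i(g_i)$. With primes denoting an independent copy, $a_i=\frac12\E|g_i-g_i'||x_i-x_i'|$. By Jensen's and H\"older's inequalities, $\E|x_i-x_i'|\ge\E|x_i|\ge K^{-1/2}$. The event $|g_i-g_i'|\le1/(8K)$ has probability at most $1/(8K)$. By Cauchy--Schwarz it contributes at most $\frac12K^{-1/2}$ to $\E|x_i-x_i'|$. It follows that
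\[
a_i\ge a:=1/(32K^{3/2}).
\]

Let $D=Q\wedge1$ and $\varepsilon=a^4/2$. Define $R_{ii}=0$ and $R_{ij}=-\varepsilon D_{ij}/(a_ia_j)$ for $i\ne j$. The off-diagonal part of $D$ has operator norm at most $1$, so $\|R\|_{op}\le\varepsilon/a^2\le1/2$. Let $\nu$ give $g$ the law $N(0,I+R)$. Then
\[
\mathrm{KL}(\nu)=\tfrac12\tr\big(R-\log(I+R)\big)\le\tfrac12\|R\|_{HS}^2\le\tfrac\varepsilon4\Phi(Q).
\]
Each $x_i$ keeps its law. Expanding $T_i$ and $T_j$ in Hermite polynomials shows that, for $i\ne j$,
\[
|\E_\nu x_ix_j+\varepsilon D_{ij}|=|\E_\nu x_ix_j-a_ia_jR_{ij}|\le R_{ij}^2\le\tfrac\varepsilon2D_{ij}^2 .
\]
We have $|Q_{ij}|\le(Q_{ii}+Q_{jj})/2$ and $\sum_jD_{ij}^2\le D_{ii}\le\min(Q_{ii},1)$. Hence
\[
\sum_{i,j}|Q_{ij}|D_{ij}^2\le\sum_iQ_{ii}D_{ii}\le\Phi_0 .
\]
Also $\tr(QD)\ge\Phi(Q)/2$. Substituting in \eqref{eq:gibbs} gives
\[
\Psi_x(Q)\ge\varepsilon\big(\tfrac12\Phi(Q)-\Phi_0\big)-\tfrac\varepsilon2\Phi_0-\tfrac\varepsilon4\Phi(Q)
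=\tfrac\varepsilon4\big(\Phi(Q)-6\Phi_0\big).
\]
With \eqref{eq:diag}, this yields $\Phi(Q)\le(4/\varepsilon+24/\eta^2)\Psi_x(Q)$.
\end{proof}

\begin{remark}
The conclusion fails for every two-valued law. In that case $x_i^2=1+bx_i$ for some $b$. Take $Q=I+n^{-1/2}\mathbf 1\mathbf 1^T$ and $s=\sum_ix_i$. Then
\[
\tr Q-x^TQx=\sqrt n-bs-s^2/\sqrt n\le(1+b^2/4)\sqrt n,
\]
whereas $\Phi(Q)\ge n$.
\end{remark}

\section{Geometry of the Flattenings}

Fixing all factors but one turns a Euclidean function into a quadratic form with a random matrix. We now estimate the mean value of $\Phi$ on such matrices. Only the standing assumptions are needed.

\begin{lemma}\label{lem:contract}
Let $M\succeq0$ act on $\R^n\otimes\R^N$, and let $\tr_1M$ be its partial trace over $\R^n$. For a factor $x$, put $M(x)=(x^T\otimes I)M(x\otimes I)$. Then
\[
\E\Phi(M(x))\le\Phi(\tr_1M)+(K-1)\Phi(M).
\]
\end{lemma}

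\begin{proof}
Write $M=M'+M''$ with $M'=M\wedge1$. We have $\E M'(x)=\tr_1M'\preceq\tr_1M$. Parts (2) and (3) of Lemma~\ref{lem:phi} give
\[
\E\Phi(M(x))\le\Phi(\tr_1M)+\E\|M'(x)-\tr_1M'\|_{HS}^2+2\tr M''.
\]
Each entry of $M'(x)$ is a quadratic form in $x$. The squared Hilbert--Schmidt norms of these forms add up to $\|M'\|_{HS}^2$. By \eqref{eq:varQ}, the middle term is at most $(K-1)\|M'\|_{HS}^2$. Since $K-1\ge2$, the claim follows.
\end{proof}

For $k\in S\subseteq[d]$, let $J:\R^n\to(\R^n)^{\otimes S}$ send $u$ to the tensor $X_S$ with $x_k$ replaced by $u$. Define $Q_{S,k}=J^TB_SJ$. This matrix is positive semidefinite and independent of $x_k$, and
\[
\langle X_S,B_SX_S\rangle=x_k^TQ_{S,k}x_k .
\]

\begin{proposition}[Contractions and flattenings]\label{prop:flat}
For $k\in S\subseteq[d]$,
\[
\Phi(B_S)\le\E\Phi(Q_{S,k})\le\sum_{T:\ k\in T\subseteq S}(K-1)^{|T|-1}\Phi(B_T).
\]
Moreover, $\|B_S\|_{HS}^2\le\E\|Q_{S,k}\|_{HS}^2$.
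\end{proposition}

\begin{proof}
The matrix $Q_{S,k}$ has the same nonzero eigenvalues as $B_S^{1/2}JJ^TB_S^{1/2}$. Since $\E JJ^T=I$, the latter has mean $B_S$. Both lower bounds follow from Jensen's inequality.

For the upper bound, apply Lemma~\ref{lem:contract} successively to the factors $x_j$ with $j\in S\setminus\{k\}$, conditioning each time on the factors not yet integrated. At step $j$ every term splits in two. In one, mode $j$ is traced out. In the other, mode $j$ is left free and the term is multiplied by $K-1$. Traces and contractions in different modes commute. So the final term with set of free modes $T$ is $(K-1)^{|T|-1}\Phi(B_T)$.
\end{proof}

\section{Martingale Analysis and Comparison of Laws}

We first prove the inequality that takes the place of a good event. We then show how to reduce general coordinates to Gaussian mixtures.

\begin{definition}[The martingale]
Let $\mathcal F_k=\sigma(x_1,\dots,x_k)$ and $Q_k=Q_{[k],k}$. Then $Q_k$ is $\mathcal F_{k-1}$-measurable, and
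\[
\Delta_k:=\E[Z\mid\mathcal F_k]-\E[Z\mid\mathcal F_{k-1}]=x_k^TQ_kx_k-\tr Q_k,\qquad Z-m=\sum_{k=1}^d\Delta_k .
\]
\end{definition}

\begin{lemma}\label{lem:tcorr}
Assume \textup{(G)}. If $u(x_1,\dots,x_d)\ge0$ is convex in each factor separately, then
\[
\E[e^{-Z}u]\le\E e^{-Z}\,\E u .
\]
\end{lemma}

\begin{proof}
Let $(x_k')$ be an independent copy of $(x_k)$, and put
\[
I_k=\E\big[e^{-Z}u(x_1',\dots,x_k',x_{k+1},\dots,x_d)\big],
\]
where $Z$ is always computed from $x_1,\dots,x_d$. Condition on all vectors except $x_k$ and $x_k'$. Then $Z$ is a positive semidefinite form in $x_k$, and \eqref{eq:corr} gives $I_{k-1}\le I_k$. Hence $I_0\le I_d$.
\end{proof}

\begin{theorem}[Subadditivity of the Laplace exponent]\label{thm:sub}
Assume \textup{(G)}. Then
\[
\Psi_X(B)\le\sum_{k=1}^d\E\,\Psi_{x_k}(Q_k),
\]
where $\Psi_{x_k}(Q_k)=\log\E[e^{-\Delta_k}\mid\mathcal F_{k-1}]$.
\end{theorem}

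\begin{proof}
We first check that $\Psi_{x_k}$ is increasing for $\preceq$. Let $P,Q\succeq0$, and let $\E_Q$ denote expectation with weight proportional to $e^{-x_k^TQx_k}$. By Jensen's inequality and Lemma~\ref{lem:corr},
\[
\Psi_{x_k}(Q+P)-\Psi_{x_k}(Q)=\tr P+\log\E_Qe^{-x_k^TPx_k}\ge\tr P-\E_Qx_k^TPx_k\ge0 .
\]

For each fixed $v\in\R^n$ and $j<k$, the number $v^TQ_kv$ is a positive semidefinite form in $x_j$. Thus $x_j\mapsto Q_k$ is convex for the order $\preceq$. Since $\Psi_{x_k}$ is convex and increasing,
\[
R=\sum_{k=1}^d\Psi_{x_k}(Q_k)
\]
is convex in each factor. It is nonnegative, and $\E R\le dm<\infty$.

Conditioning successively on $\mathcal F_{d-1},\dots,\mathcal F_0$ gives $\E e^{m-Z-R}=1$. Let $\nu$ have density $e^{-Z}/\E e^{-Z}$. Lemma~\ref{lem:tcorr} says that $\E_\nu R\le\E R$. Therefore
\[
1=e^{\Psi_X(B)}\,\E_\nu e^{-R}\ge e^{\Psi_X(B)-\E_\nu R}\ge e^{\Psi_X(B)-\E R}.\qedhere
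\]
\end{proof}

\begin{lemma}\label{lem:cf}
Let $Y$ be another simple tensor with independent, centered, unit-variance coordinates $y_{k,i}$. If $|\E e^{isx_{k,i}}|\le\E e^{isy_{k,i}}$ for all $k,i,s$, then $\Psi_X(B)\le\Psi_Y(B)$.
\end{lemma}

\begin{proof}
For $P\succeq0$ we have $e^{-x^TPx}=\E_Ge^{i\langle G,x\rangle}$ with $G\sim N(0,2P)$. By Fubini's theorem, $\E e^{-x_k^TPx_k}\le\E e^{-y_k^TPy_k}$. Replace the factors one at a time.
\end{proof}

\begin{proposition}[Comparison with sparse Gaussians]\label{prop:cramer}
Assume \textup{(C$_\gamma$)}. There is a tensor $Y$ satisfying \textup{(G)}, whose coordinates have fourth moment $3/\gamma$, such that $\Psi_X(B)\le\Psi_Y(B)$ for all $B\succeq0$.
\end{proposition}

\begin{proof}
Let the coordinates of $Y$ have the law of $\sqrt Vg$, where $V=1/\gamma$ with probability $\gamma$ and $V=0$ otherwise. Their characteristic function is
\[
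\varphi_0(s)=1-\gamma\big(1-e^{-s^2/(2\gamma)}\big).
\]
Let $\varphi$ be the characteristic function of a coordinate $\xi$ of $X$. By Lemma~\ref{lem:cf} it suffices to show that $|\varphi|\le\varphi_0$. For $Ks^2\ge1$ this follows from (C$_\gamma$).

Suppose $Ks^2\le1$. Let $\xi'$ be an independent copy of $\xi$, so that $\E(\xi-\xi')^4\le2K+6$. Then
\[
1-|\varphi(s)|\ge\tfrac12\big(1-\E\cos s(\xi-\xi')\big)\ge\tfrac{s^2}2\big(1-\tfrac{Ks^2}3\big).
\]
Next, $|\varphi(s)|\ge1-s^2/2$ for all $s$, which forces $\gamma\le1/(2K)$. Using $1-e^{-v}\le v/(1+v/2)$ for $v\ge0$, we get
\[
1-\varphi_0(s)\le\frac{s^2/2}{1+s^2/(4\gamma)}\le\frac{s^2/2}{1+Ks^2/2}\le\frac{s^2}2\Big(1-\frac{Ks^2}3\Big).\qedhere
\]
\end{proof}

\begin{proposition}[Smoothing]\label{prop:smooth}
Let $0<\varepsilon\le1$. There is a tensor $\widetilde Y$ that satisfies Definition~\ref{def:tensor} and \textup{(C$_\gamma$)}, with $3K$ in place of $K$ and $\gamma=\varepsilon/(13K)$, such that
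\[
\Psi_X(B)\le\Psi_{\widetilde Y}\big((1+\varepsilon)^dB\big).
\]
\end{proposition}

\begin{proof}
For a coordinate $\xi$ with characteristic function $\varphi$, put
\[
\chi(s)=\tfrac12(1-|\varphi(s)|^2)=\tfrac12\E\big(1-\cos s(\xi-\xi')\big).
\]
Then $|\varphi|\le e^{-\chi}$ and $\chi''\le1$. The function $e^{-\chi}$ is the characteristic function of a symmetric compound Poisson law. This law has variance $1$ and fourth moment $\E\xi^4+6\le3K$. Let $Y$ have these coordinates. By Lemma~\ref{lem:cf}, $\Psi_X(B)\le\Psi_Y(B)$.

Let $y$ be a factor of $Y$, with exponents $\chi_1,\dots,\chi_n$. Differentiating its characteristic function twice gives, for $a,s\in\R^n$,
\[
\E\big[\langle a,y\rangle^2e^{i\langle s,y\rangle}\big]
=\Big(\sum_ja_j^2\chi_j''(s_j)-\Big(\sum_ja_j\chi_j'(s_j)\Big)^2\Big)e^{-\sum_j\chi_j(s_j)}
\le\|a\|_2^2\,\E e^{i\langle s,y\rangle}.
\]
Average over $s\sim N(0,2P)$. This shows that \eqref{eq:corr} holds for $y$ whenever $u$ is a positive semidefinite form. It trivially holds when $u$ is constant. Let $\nu$ have density proportional to $e^{-\langle Y,BY\rangle}$. The proof of Lemma~\ref{lem:tcorr} now gives
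\begin{equation}\label{eq:second}
\E_\nu\langle Y_S,B_SY_S\rangle\le m\qquad\text{for all }S\subseteq[d].
\end{equation}

Let $Y'=\bigotimes_k(y_k+\sqrt\varepsilon\,g_k)$, where the $g_k$ are independent standard Gaussian vectors. Put $\beta=(1+\varepsilon)^d$. Averaging over the $g_k$,
\[
\E_g\langle Y',BY'\rangle-\langle Y,BY\rangle=\sum_{S\subsetneq[d]}\varepsilon^{d-|S|}\langle Y_S,B_SY_S\rangle .
\]
By \eqref{eq:second}, the $\nu$-mean of this difference is at most $(\beta-1)m$. Jensen's inequality for $\E_\nu\E_g$ therefore yields
\[
\E e^{-\langle Y',BY'\rangle}\ge e^{-(\beta-1)m}\,\E e^{-\langle Y,BY\rangle}.
\]
Let $\widetilde Y$ have factors $(y_k+\sqrt\varepsilon\,g_k)/\sqrt{1+\varepsilon}$, so that $Y'=\sqrt\beta\,\widetilde Y$. The last inequality says exactly that $\Psi_Y(B)\le\Psi_{\widetilde Y}(\beta B)$.

Passing from $Y$ to $\widetilde Y$ divides the fourth cumulants, which are positive, by $(1+\varepsilon)^2$. So the fourth moments remain at most $3K$. For $s^2\ge1/(3K)$, the new characteristic functions have modulus at most
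\[
e^{-\varepsilon s^2/4}\le e^{-\varepsilon/(12K)}\le1-\varepsilon/(13K).\qedhere
\]
\end{proof}

\begin{remark}
The majorant $e^{-\chi}$ is a classical device in the theory of concentration functions \cite{Ess}. Fourier proofs of correlation inequalities for symmetric stable vectors appear in \cite{KM}. Factor-by-factor replacement, for a different order on laws, is used in \cite{HP}.
\end{remark}

\section{The Main Theorems}

We now combine the preceding estimates. The standing assumptions of Definition~\ref{def:tensor} apply to every statement, and $Z=\|AX\|_{\mathcal H}^2$.

\begin{theorem}[The variance controls the lower tail]\label{thm:var}
Assume that the coordinates are Gaussian mixtures. For all $n$, $d$, $A\ne0$ and $\lambda,t\ge0$,
\[
\E e^{-\lambda(Z-\E Z)}\le e^{\lambda^2\Var Z/2}
\qquad\text{and}\qquad
\PP(Z\le\E Z-t)\le\exp\Big(-\frac{t^2}{2\Var Z}\Big).
\]
\end{theorem}

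\begin{proof}
By Theorem~\ref{thm:sub}, Proposition~\ref{prop:up} and the orthogonality of martingale differences,
\[
\Psi_X(B)\le\frac12\sum_{k=1}^d\E\Var(\Delta_k\mid\mathcal F_{k-1})=\frac12\Var Z .
\]
Apply this to $\lambda B$ and use \eqref{eq:chernoff}.
\end{proof}

\begin{remark}
For every $A$, the Laplace bound is exact to second order as $\lambda\to0$. The constant $2$ in the tail bound cannot be lowered either: for $A=I$ and fixed $d$, the variable $Z$ is asymptotically normal as $n\to\infty$ when the coordinates have a fixed law.
\end{remark}

For $L\ge1$, define
\[
\Sigma_L(B)=\sum_{\emptyset\ne S\subseteq[d]}L^{|S|}\,\Phi(B_S).
\]

\begin{theorem}[The Laplace exponent and the flattenings]\label{thm:laplace}
For all $n$, $d$ and $B\succeq0$:
\begin{enumerate}
\item[(a)] Under \textup{(G)}, $\Psi_X(B)\le\frac12\Sigma_{K-1}(B)$.
\item[(b)] Under \textup{(C$_\gamma$)}, $\Psi_X(B)\le\frac12\Sigma_{3/\gamma}(B)$.
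\item[(c)] With no further assumption, $\Psi_X(B)\le\frac12(1+\varepsilon)^{2d}\,\Sigma_{39K/\varepsilon}(B)$ for $0<\varepsilon\le1$. In particular,
\begin{equation}\label{eq:max}
\Psi_X(B)\le\tfrac12\Gamma\max_{S\ne\emptyset}\Phi(B_S).
\end{equation}
\item[(d)] Under \textup{(N$_\eta$)}, $\Psi_X(B)\ge c_0\max_{S\ne\emptyset}\Phi(B_S)$, where $c_0=c_0(K,\eta)\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Theorem~\ref{thm:sub} and Proposition~\ref{prop:up} give $\Psi_X(B)\le\frac{K-1}2\sum_k\E\Phi(Q_k)$. Apply Proposition~\ref{prop:flat} with $S=[k]$. Each nonempty $T\subseteq[d]$ occurs exactly once, for $k=\max T$.

(b) Apply (a) to the tensor given by Proposition~\ref{prop:cramer}.

(c) Apply (b) to the tensor given by Proposition~\ref{prop:smooth}, and use Lemma~\ref{lem:phi}(1). For \eqref{eq:max}, take $\varepsilon=1$ and note that $4^d(1+39K)^d\le\Gamma$.

(d) Fix $k\in S$ and write $Q=Q_{S,k}$, so that $\E\tr Q=m$. Two applications of Jensen's inequality give
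\[
\Psi_X(B)\ge\log\E e^{m-x_k^TQx_k}=\log\E e^{m-\tr Q+\Psi_{x_k}(Q)}\ge\E\Psi_{x_k}(Q).
\]
By Propositions~\ref{prop:low} and~\ref{prop:flat}, this is at least $c_0\E\Phi(Q)\ge c_0\Phi(B_S)$.
\end{proof}

\begin{remark}
The form $(CK)^d$ of the constant in \eqref{eq:max} is necessary. Take $n=1$, $B=\lambda$ and fourth moments equal to $K$. As $\lambda\to0$, the ratio $\Psi_X(B)/\max_S\Phi(B_S)$ tends to $(K^d-1)/2$.
\end{remark}

\begin{theorem}[Two-sided estimate of lower deviations]\label{thm:tail}
Let $A\ne0$, let $p\ge1$ be an integer, and let $\mathcal D(p)$ be given by \eqref{eq:D}. Then
\[
\PP\big(Z\le\E Z-2\Gamma\,\mathcal D(p)\big)\le e^{-p}.
\]
Under \textup{(N$_\eta$)}, there are $c,C>0$ depending only on $K$ and $\eta$ such that
\[
\PP\big(Z\le\E Z-c\,\mathcal D(p)\big)\ge e^{-C\Gamma p}.
\]
\end{theorem}

\begin{proof}
Let $\lambda=p/\mathcal D(p)$. We claim that
\begin{equation}\label{eq:scale}
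p/2\le\max_{S\ne\emptyset}\Phi(\lambda B_S)\le2p .
\end{equation}
For a given $S$, put
\[
u_i=\lambda b_{S,i},\qquad a=\sum_{i\le p}u_i,\qquad r=\Big(p\sum_{i>p}u_i^2\Big)^{1/2}.
\]
Then $a+r\le p$, with equality for some $S$. Since $a\le p$ and the $u_i$ are nonincreasing, $u_i\le1$ for $i\ge p$. So $\sum_{i>p}h(u_i)=r^2/p$. By convexity and the bound $h(u)\le2u$, we also have $a^2/p\le\sum_{i\le p}h(u_i)\le2a$. Hence
\[
\frac{(a+r)^2}{2p}\le\Phi(\lambda B_S)\le2(a+r),
\]
which proves \eqref{eq:scale}.

By \eqref{eq:max}, $\Psi_X(\lambda B)\le\Gamma p$. Markov's inequality bounds the first probability by $e^{\Gamma p-2\Gamma p}\le e^{-p}$.

For the second, let $\tau=4/c_0$ and $W=e^{\tau\lambda(m-Z)}$. By Jensen's inequality and Theorem~\ref{thm:laplace}(d),
\[
\log\E W\ge\tau\Psi_X(\lambda B)\ge2p .
\]
By \eqref{eq:max} and Lemma~\ref{lem:phi}(1), $\log\E W^2\le4\tau^2\Gamma p$. The Paley--Zygmund inequality gives
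\[
\PP\big(W\ge\tfrac12\E W\big)\ge\frac{(\E W)^2}{4\E W^2}\ge e^{-4\tau^2\Gamma p}.
\]
On this event $\tau\lambda(m-Z)\ge2p-\log2\ge p$, that is, $m-Z\ge\mathcal D(p)/\tau$.
\end{proof}

\begin{remark}
When $Z\le m$, the quantity $\sqrt m-f(X)$ lies between $(m-Z)/(2\sqrt m)$ and $(m-Z)/\sqrt m$. The corresponding lower deviations of $f(X)$ therefore have order $\mathcal D(p)/\|A\|_{HS}$.
\end{remark}

\begin{corollary}[The variance bound for general laws]\label{cor:var}
Suppose that $\Var(x_{k,i}^2)\ge\theta$ for all $k,i$, where $0<\theta\le2$. Then, for $t\ge0$,
\[
\PP(Z\le\E Z-t)\le\exp\Big(-\frac{\theta t^2}{2\Gamma\Var Z}\Big).
\]
\end{corollary}

\begin{proof}
Let $k\in S$. By \eqref{eq:varQ} and Proposition~\ref{prop:flat},
\[
\Var Z\ge\Var(x_k^TQ_{S,k}x_k)\ge\theta\,\E\|Q_{S,k}\|_{HS}^2\ge\theta\|B_S\|_{HS}^2 .
\]
Now \eqref{eq:max} gives $\Psi_X(\lambda B)\le\lambda^2\Gamma\Var Z/(2\theta)$, and \eqref{eq:chernoff} applies.
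\end{proof}

\begin{remark}
For identically distributed coordinates, the corollary excludes only random signs, and these are a true exception. Let $d=2$, let $n$ be even, and let $M$ be the adjacency matrix of a perfect matching of $[n]$. Then $B=I+M\otimes M\succeq0$, and for signs
\[
Z=n^2+(x_1^TMx_1)(x_2^TMx_2).
\]
As $n\to\infty$, $(Z-\E Z)/\sqrt{\Var Z}$ converges in law to a product of two independent standard normal variables. That product has an exponential lower tail. So no bound of the form $Ce^{-ct^2/\Var Z}$ holds uniformly in $n$.
\end{remark}

\begin{corollary}[The Lipschitz form]\label{cor:lip}
Under \textup{(C$_\gamma$)}, for all $t\ge0$,
\[
\PP\big(f(X)\le\|A\|_{HS}-t\big)\le2\exp\Big(-\frac{\gamma\,t^2}{12\,dn^{d-1}\|A\|_{op}^2}\Big).
\]
Without \textup{(C$_\gamma$)}, the same bound holds with $\gamma$ replaced by $1/(104Kd)$.
\end{corollary}

\begin{proof}
Put $L=3/\gamma$. We may assume that $t\le\sqrt m\le n^{d/2}\|A\|_{op}$. If $Ld>n$, the stated bound exceeds $1$, so let $Ld\le n$. We have $\tr B_S=m$ and $\|B_S\|_{op}\le n^{d-|S|}\|A\|_{op}^2$. Therefore
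\[
\sum_{S\ne\emptyset}L^{|S|}\|B_S\|_{HS}^2\le\big((1+L/n)^d-1\big)n^d\|A\|_{op}^2\,m\le2Ldn^{d-1}\|A\|_{op}^2\,m .
\]
Apply Theorem~\ref{thm:laplace}(b) and \eqref{eq:chernoff}. In the general case, part (c) with $\varepsilon=1/d$ gives $\Psi_X\le4\Sigma_{39Kd}$. Repeat the argument with $L=39Kd$.
\end{proof}

\begin{remark}
The bounds in terms of flattenings can be much stronger than the Lipschitz form. Let $AX=x_1*\cdots*x_d$ be the cyclic convolution on $\mathbb Z_n$, and let $(e_\omega)$ be the orthonormal Fourier basis. For every nonempty $S$,
\[
B_S=n^{d-1}\sum_\omega(e_\omega e_\omega^*)^{\otimes S}.
\]
Thus $m=n^d$ and $\|B_S\|_{HS}^2=m^2/n$. By \eqref{eq:max} and \eqref{eq:chernoff}, under four moments alone,
\[
\PP\big(\|x_1*\cdots*x_d\|_2^2\le(1-\delta)n^d\big)\le e^{-\delta^2n/(2\Gamma)},\qquad 0\le\delta\le1 .
\]
For $d\ge2$, Corollary~\ref{cor:lip} says nothing here. For Gaussian coordinates, the zero frequency alone gives $Z\ge n^{d-1}g_1^2\cdots g_d^2$ with independent standard normal $g_k$. Hence $\PP(Z\ge2n^d)\ge e^{-Cdn^{1/d}}$. For fixed $d\ge2$, no bound on $|Z-\E Z|$ can therefore recover the lower tail estimate.
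\end{remark}

\section{Conclusion}

The transition to a stretched exponential regime in \eqref{eq:zhao} belongs to the upper tail. Below the mean, four moments suffice for sub-gaussian bounds, and no exceptional event is needed.

\subsection{Summary of contributions}
\begin{itemize}
\item \textbf{A sharp inequality in every degree.} For Gaussian mixtures, $Z$ satisfies the lower Chernoff bound of a normal variable with the same mean and variance (Theorem~\ref{thm:var}).
\item \textbf{A formula for each operator.} Under four moments and (N$_\eta$), the flattenings of $A$ determine the lower deviations, up to constants exponential in $d$ (Theorems~\ref{thm:laplace} and~\ref{thm:tail}).
\item \textbf{A martingale principle.} For Gaussian mixtures, the Laplace exponent of $Z$ is at most the sum of the means of the conditional exponents (Theorem~\ref{thm:sub}).
\end{itemize}

\subsection{Future directions}
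We leave three questions open.
\begin{itemize}
\item \textbf{Lattice laws.} Does $\Psi_X\le C\Sigma_{CK}$ hold without Cram\'er's condition? Our smoothing argument gives $4\Sigma_{39Kd}$. A positive answer would remove the extra factor $d$ in Corollary~\ref{cor:lip}.
\item \textbf{Other norms.} Does the inequality of \cite{PV} extend to all norms of a simple Gaussian tensor, with a constant independent of $d$? Our proof uses the quadratic structure to obtain convexity of the conditional exponents.
\item \textbf{Symmetric tensors.} Is there an analogue of Theorem~\ref{thm:var} for $x^{\otimes d}$? Lemma~\ref{lem:tcorr} needs independent factors.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BKW} S. Bamberger, F. Krahmer and R. Ward, \emph{The Hanson--Wright inequality for random tensors}, arXiv:2106.13345.

\bibitem{Ben} G. Bennett, \emph{Probability inequalities for the sum of independent random variables}, J. Amer. Statist. Assoc. 57 (1962).

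\bibitem{DW} G. Dai and K. Wang, \emph{Sparsity-adaptive concentration inequalities for random polynomials}, arXiv:2606.24090.

\bibitem{ENT} A. Eskenazis, P. Nayar and T. Tkocz, \emph{Gaussian mixtures: entropy and geometric inequalities}, Ann. Probab. 46 (2018).

\bibitem{Ess} C.-G. Esseen, \emph{On the Kolmogorov--Rogozin inequality for the concentration function}, Z. Wahrsch. Verw. Gebiete 5 (1966).

\bibitem{GSS} F. G\"otze, H. Sambale and A. Sinulis, \emph{Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables}, Electron. J. Probab. 26 (2021).

\bibitem{Hg} G. Harg\'e, \emph{A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces}, Probab. Theory Related Fields 130 (2004).

\bibitem{Har} T. E. Harris, \emph{A lower bound for the critical probability in a certain percolation process}, Proc. Cambridge Philos. Soc. 56 (1960).

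\bibitem{HP} X. Hu and G. Paouris, \emph{Small ball probabilities for simple random tensors}, arXiv:2403.20192.

\bibitem{Jan} S. Janson, \emph{Poisson approximation for large deviations}, Random Structures Algorithms 1 (1990).

\bibitem{KM} A. Koldobsky and S. Montgomery-Smith, \emph{Inequalities of correlation type for symmetric stable random vectors}, Statist. Probab. Lett. 28 (1996).

\bibitem{Lat} R. Lata{\l}a, \emph{Estimates of moments and tails of Gaussian chaoses}, Ann. Probab. 34 (2006).

\bibitem{LM} B. Laurent and P. Massart, \emph{Adaptive estimation of a quadratic functional by model selection}, Ann. Statist. 28 (2000).

\bibitem{LPZ} Y. Li, G. Pan and W. Zhou, \emph{When is Hotelling's $T^2$ asymptotically $F$-distributed?}, arXiv:2610.12903.

\bibitem{Mel} R. Meller, \emph{Moment estimates for chaoses with regular moment growth}, arXiv:2610.05829.

\bibitem{MS} S. Montgomery-Smith, \emph{The distribution of Rademacher sums}, Proc. Amer. Math. Soc. 109 (1990).

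\bibitem{Oli} R. I. Oliveira, \emph{The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties}, arXiv:1312.2903.

\bibitem{PV} G. Paouris and P. Valettas, \emph{A Gaussian small deviation inequality for convex functions}, Ann. Probab. 46 (2018).

\bibitem{Sam} H. Sambale, \emph{Some notes on concentration for $\alpha$-subexponential random variables}, arXiv:2002.10761.

\bibitem{Ver} R. Vershynin, \emph{Concentration inequalities for random tensors}, Bernoulli 26 (2020).

\bibitem{Zhao} Y. Zhao, \emph{Concentration inequalities for sub-Weibull random tensors}, arXiv preprint, September 2025.

\end{thebibliography}

\end{document}
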